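# Symmetry invariance and equivariances: a short proof, and a correction concerning domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shoval, Alon and Sontag characterized invariance under input symmetries by the existence of equivariances. Their systems are analytic, accessible, observable and forward complete, and have a globally stable steady state for each constant input. Their proof invokes Sussmann's uniqueness theorem for minimal realizations, which also assumes completeness in backward time. We give a short direct proof. Under the original hypotheses alone, it yields the criterion with equivariances defined on open, forward invariant sets containing all steady states. These sets are the whole state space when the vector fields are complete, and also under a weaker condition on backward escape. An example shows that some added condition is needed for this last conclusion.

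## 1 Introduction

Many sensory systems in biology react to relative changes in a stimulus and disregard its absolute level. Once such a system has adapted to a background, rescaling both background and stimulus leaves its entire response unchanged. This is known as fold-change detection [2, 3]. Shoval, Alon and Sontag [1] studied the analogous property for an arbitrary set of input transformations. Their main theorem asserts that an analytic, irreducible system with globally stable steady states has this property exactly when each input transformation is matched by a state transformation, called an equivariance.

The hard direction is the construction of the equivariance, which [1] obtains from Sussmann's uniqueness theorem for minimal realizations [4]; see also Jakubczyk [5]. The classical construction pairs the states reached under corresponding inputs. One must then show that this pairing extends to all states and is smooth, and this calls on the theory of orbits and reachable sets. A recent treatment of the local problem, by Beauchard, Le Borgne and Marbach [6], uses formal power series and the Poincaré–Birkhoff–Witt theorem.

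We start instead from the set of all pairs of states that have matching responses. This set is a graph, by observability, and it is a zero set of analytic functions. One application of the inverse function theorem shows that it is the graph of an analytic map with open domain. To pass to the whole state space, we follow a single constant-input trajectory into that domain. No realization theory is used, nor the theorems of Chow, Frobenius or Nagano, the orbit theorem, or any result on the interior of reachable sets.

The argument also exposes a missing hypothesis. Sussmann's theorem concerns complete vector fields, whereas [1] assumes only that solutions exist in forward time. With that assumption alone, **the theorem of [1], read literally, is false**: the equivariance need not be defined at every state. We prove that the criterion does hold under exactly the hypotheses of [1], if equivariances are allowed an open, forward invariant domain containing the steady states. We obtain the global conclusion of [1] under the completeness that its proof requires, and in fact under a weaker condition that all six of its model systems satisfy.

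Several ingredients are borrowed. Matching the flows of corresponding Lie brackets goes back to Krener [7], and a formal version appears in [6]. Finding an equivalence through its graph in a product space is a classical device; see [8] and [9, Chapter 5]. Lemma 4.1 is a standard Taylor series argument, of the kind used to prove Nagano's theorem [10]. The condition on backward escape is a time-reversed form of unboundedness observability [11, 12]. The easy direction of the theorem is proved as in [1].

Section 2 gives the definitions and the theorem. Section 3 discusses the added condition through examples. Section 4 contains the proof, and does not depend on Section 3.

## 2 Setting, definitions, and statement of the theorem

### 2.1 Systems

As in [1], consider

$$\dot z=F(z,u),\qquad y=h(z), \tag{1}$$

with states in an open set $\mathbb Z\subseteq\mathbb R^n$ and input values in a nonempty set $\mathbb U\subseteq\mathbb R^m$. The map $F$ is continuous, and $h$ takes values in $\mathbb R^q$. An *input* is a piecewise continuous function $u:[0,\infty)\to\mathbb U$, with one-sided limits in $\mathbb U$. A bar, as in $\bar u$, indicates a constant input.

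We keep the two standing assumptions of [1] throughout.

- Each initial state $z$ and input $u$ determine a unique solution $\varphi(t,z,u)\in\mathbb Z$, defined for all $t\ge0$. Its output is $\psi(t,z,u)=h(\varphi(t,z,u))$.
- Each vector field $F(\cdot,\bar u)$ has a unique zero $\sigma(\bar u)$, and this steady state is globally asymptotically stable.

The system is *analytic* if $h$ and all the fields $F(\cdot,\bar u)$ are real-analytic. It is *accessible* if the Lie algebra generated by these fields spans $\mathbb R^n$ at every state. It is *observable* if any two distinct states produce different outputs under some input. It is *irreducible* if it is both accessible and observable.

### 2.2 Invariance and equivariances

Let $\mathcal P$ be a set of continuous, onto maps $\pi:\mathbb U\to\mathbb U$, acting on inputs pointwise in time. The system is *$\mathcal P$-invariant* if

$$\psi(t,\sigma(\bar u),u)=\psi(t,\sigma(\pi\bar u),\pi u) \tag{2}$$

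for all $\pi\in\mathcal P$, $\bar u\in\mathbb U$, $t\ge 0$ and inputs $u$.

**Definition 2.1** An open set $D\subseteq\mathbb Z$ is *admissible* if it contains every $\sigma(\bar u)$ and is forward invariant under every input. An *equivariance for $\pi$ on $D$* is a differentiable map $\rho:D\to\mathbb Z$ such that

$$F(\rho(z),\pi\bar u)=\rho'(z)F(z,\bar u),\qquad h(\rho(z))=h(z) \tag{3}$$

for all $z\in D$ and $\bar u\in\mathbb U$. □

A *$\mathcal P$-equivariance family*, in the sense of [1], consists of an equivariance on $D=\mathbb Z$ for each $\pi\in\mathcal P$.

### 2.3 Statement of the theorem

We say that *backward escape is visible* if the following holds for at least one $\bar v\in\mathbb U$: whenever a maximal integral curve $w:(a,\infty)\to\mathbb Z$ of $F(\cdot,\bar v)$ has $a>-\infty$, the output $h(w(t))$ is unbounded as $t\downarrow a$. This is vacuously true if even one of the fields $F(\cdot,\bar v)$ is complete.

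**Theorem 1** *Let system (1) be analytic and irreducible, and satisfy the standing assumptions.*

*(a) The system is $\mathcal P$-invariant if and only if each $\pi\in\mathcal P$ has an equivariance on some admissible set.*

*(b) Suppose that the vector fields are complete or, more generally, that backward escape is visible. Then the system is $\mathcal P$-invariant if and only if it has a $\mathcal P$-equivariance family.*

*In both cases the equivariances can be taken to be analytic.*

## 3 Examples concerning the domain of an equivariance

### 3.1 The model systems

Backward escape is visible in all six systems of [1, Figs. 1 and 2]. Each has state $(x,y)$ and output $y$. The linear, log-linear and "sniffer" systems are complete on $\mathbb R^2$, since solving them involves only linear equations.

The other three evolve on the half-plane $x>0$. The two nonlinear integral feedback systems satisfy $\frac{d}{dt}\ln x=\pm\alpha(y-y_0)$. The feedforward loop

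$$\dot x=\alpha u-\delta x,\qquad \dot y=\beta\frac ux-\gamma y \tag{4}$$

satisfies $\frac{d}{dt}(\alpha y-\beta\ln x)=\beta\delta-\alpha\gamma y$. In each case, a bound on $y$ over a finite time interval gives a bound on $\ln x$. The solution then stays in a compact subset of the half-plane and cannot escape.

System (4) is not complete: if $x(0)<\alpha\bar u/\delta$, then $x$ reaches $0$ in finite backward time. Thus Theorem 1(b) covers it, although it lies outside the setting of [4].

### 3.2 An invariant system with no equivariance family

**Proposition 3.1** *There is an analytic, irreducible system that satisfies the standing assumptions and is invariant under the group $\mathcal P$ of positive scalings, but has no $\mathcal P$-equivariance family.*

*Proof.* Take (4) with all constants equal to $1$ and $\mathbb U=\mathbb R_{>0}$, at first on the half-plane $x>0$. Solutions exist for all $t\ge0$, and the steady state $(\bar u,1)$ is globally asymptotically stable.

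Write $F=g_0+ug_1$. Then $g_1=(1,1/x)$ and $[g_0,g_1]=(1,2/x)$ are independent everywhere, so the system is accessible. It is observable because, under a constant input, $y(0)$ and $\dot y(0)$ determine the initial state. For $p>0$, the map $(x,y)\mapsto(px,y)$ carries solutions with input $u$ to solutions with input $pu$. Hence (2) holds.

Now restrict the system to the open set

$$\mathbb Z=\{(x,y):\ x>0,\ y>\min(0,\ln x)\},$$

which contains all steady states. To check forward invariance, take a solution starting in $\mathbb Z$ and a time $t$ with $y(t)\le0$. Since $\dot y\ge-y$, we have $y\le0$ on $[0,t]$. The quantity $y-\ln x$ is therefore positive at time $0$, and its derivative $1-y$ is positive on $[0,t]$. So the solution is in $\mathbb Z$ at time $t$. The restricted system thus inherits all the properties above.

Suppose that $\rho:\mathbb Z\to\mathbb Z$ is an equivariance for $u\mapsto pu$. By (3) and the chain rule, the response of $\rho(x,y)$ to $pu$ equals the response of $(x,y)$ to $u$. The state $(px,y)$ has the same property, so observability on the half-plane forces $\rho(x,y)=(px,y)$. For $p=e^2$, this sends $(e^{-2},-1)\in\mathbb Z$ to $(1,-1)\notin\mathbb Z$, a contradiction. ∎

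## 4 Details and proof of the theorem

We use two textbook facts about differential equations. First, solutions of an analytic equation are analytic in time, initial state and parameters. Second, $\varphi(t,z,u_k)\to\varphi(t,z,u)$ if $u_k\to u$ uniformly on $[0,t]$ with values in a compact subset of $\mathbb U$.

Every input $u$ is such a limit of piecewise constant inputs $u_k$, and then $\pi u_k\to\pi u$ in the same sense. An equality of responses therefore only needs to be checked on piecewise constant inputs.

### 4.1 Invariance of zero sets

Write $L_Xf=\nabla f\cdot X$ for the derivative of a function $f$ along a vector field $X$.

**Lemma 4.1** *Let $\Gamma$ be the common zero set of a family of analytic functions on an open set $M\subseteq\mathbb R^N$. Let $\mathcal X$ be a set of analytic vector fields on $M$ whose forward flows preserve $\Gamma$. If $X$ lies in the Lie algebra generated by $\mathcal X$, then every integral curve of $X$ that meets $\Gamma$ is contained in $\Gamma$.*

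*Proof.* Let $I$ be the space of all analytic functions on $M$ that vanish on $\Gamma$. Its common zero set is $\Gamma$. For $X\in\mathcal X$, differentiating along forward trajectories in $\Gamma$ gives $L_XI\subseteq I$. This inclusion passes to linear combinations, and to brackets because $L_{[X,Y]}=L_XL_Y-L_YL_X$. It therefore holds throughout the Lie algebra.

Let $c$ be an integral curve of such an $X$, with $c(t_0)\in\Gamma$, and let $f\in I$. The $k$th derivative of the analytic function $f\circ c$ at $t_0$ is $(L_X^kf)(c(t_0))=0$, for every $k\ge0$. Hence $f\circ c\equiv0$. ∎

### 4.2 Proof of Theorem 1

Fix $\pi\in\mathcal P$ and define

$$\Gamma=\{(z,w)\in\mathbb Z\times\mathbb Z:\ \psi(t,z,u)=\psi(t,w,\pi u)\ \text{ for all } t\ge0 \text{ and all inputs } u\}.$$

Condition (2) says that $\Gamma$ contains every pair $(\sigma(\bar u),\sigma(\pi\bar u))$.

#### Sufficiency.

Let $\rho$ be an equivariance on an admissible set $D$, for instance $D=\mathbb Z$, and let $z\in D$. By (3) and the chain rule, $t\mapsto\rho(\varphi(t,z,u))$ solves (1) with input $\pi u$, and its output is $\psi(t,z,u)$. Thus $(z,\rho(z))\in\Gamma$. At $z=\sigma(\bar u)$, equation (3) gives $F(\rho(z),\pi\bar u)=0$, so $\rho(z)=\sigma(\pi\bar u)$. This proves (2).

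#### Necessity.

Assume (2).

*Step 1: $\Gamma$ is a graph.* Suppose that $(z,w)$ and $(z,\hat w)$ are in $\Gamma$. Then $w$ and $\hat w$ respond identically to all inputs of the form $\pi u$. As $\pi$ is onto, these include all piecewise constant inputs, so $w=\hat w$ by observability. Hence $\Gamma$ is the graph of a map $\rho:D\to\mathbb Z$ on some subset $D\subseteq\mathbb Z$.

By (2), $D$ contains all steady states. Taking $t=0$ in the definition of $\Gamma$ gives $h\circ\rho=h$. Concatenating inputs shows that $(z,w)\in\Gamma$ implies $(\varphi(t,z,u),\varphi(t,w,\pi u))\in\Gamma$. In other words, $D$ is forward invariant and

$$\rho(\varphi(t,z,u))=\varphi(t,\rho(z),\pi u)\qquad(z\in D,\ t\ge0). \tag{5}$$

*Step 2: $D$ is open and $\rho$ is analytic.* For piecewise constant $u$, the maps $\psi(t,\cdot,u)$ and $\psi(t,\cdot,\pi u)$ are analytic on $\mathbb Z$, being compositions of $h$ with finitely many flow maps. So $\Gamma$ is a common zero set of analytic functions on $\mathbb Z\times\mathbb Z$. By (5), Lemma 4.1 applies to the fields

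$$(z,w)\mapsto\big(F(z,\bar u),\,F(w,\pi\bar u)\big),\qquad\bar u\in\mathbb U. \tag{6}$$

Brackets of these fields are computed in each factor separately. Their Lie algebra therefore consists of pairs $(X(z),Y(w))$, and every $X$ in the Lie algebra of the fields $F(\cdot,\bar u)$ occurs in some pair.

Fix $z\in D$. By accessibility, we can choose $n$ such pairs $(X_i,Y_i)$ for which $X_1(z),\dots,X_n(z)$ is a basis of $\mathbb R^n$. For small $s\in\mathbb R^n$, follow the field $\sum_i s_i(X_i,Y_i)$ for unit time from $(z,\rho(z))$, and call the endpoint $(A(s),B(s))$. The maps $A$ and $B$ are analytic, and $(A(s),B(s))\in\Gamma$ by the lemma.

Along the $i$th coordinate axis, $A$ is the integral curve of $X_i$ through $z$. Thus $A'(0)$ has columns $X_i(z)$ and is invertible. By the inverse function theorem, $D$ contains a neighborhood of $z$, on which

$$\rho=B\circ A^{-1}$$

is analytic. So $D$ is admissible. Differentiating (5) at $t=0$ with a constant input gives the first identity in (3). This proves (a).

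*Step 3: $D=\mathbb Z$ if backward escape is visible.* Take $\bar v$ as in Section 2.3, and choose $\bar u$ with $\pi\bar u=\bar v$. Let $\xi\in\mathbb Z$. The trajectory $z(t)=\varphi(t,\xi,\bar u)$ converges to $\sigma(\bar u)$, which lies in the open set $D$. Hence $z(T)\in D$ for some $T>0$.

Let $w:(a,\infty)\to\mathbb Z$ be the maximal integral curve of $F(\cdot,\bar v)$ with $w(T)=\rho(z(T))$. The curve $(z(t),w(t))$ is an integral curve of (6) that meets $\Gamma$. By the lemma, it lies in $\Gamma$ whenever $t\ge0$ and $t>a$.

If $a\ge0$, then $h(w(t))=h(z(t))$ would be bounded on $(a,T]$, contrary to the hypothesis. So $a<0$ and $(\xi,w(0))\in\Gamma$, that is, $\xi\in D$. This proves (b). ∎

**Remark 4.2** The sufficiency argument shows that the graph of any equivariance on an admissible set lies in $\Gamma$. Every such equivariance is therefore a restriction of the analytic map $\rho$ constructed above. In particular, whenever a globally defined equivariance exists at all, Steps 1 and 2 produce it. One such case, which needs no hypothesis about backward time, is that in which every state is reachable from some steady state, since then $\mathbb Z$ is the only admissible set. □

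**Remark 4.3** It is enough to assume (2) for a single $\bar u$, as observed in [1, Remark 4.2]. In fact, it is enough that $\Gamma$ be nonempty. The set $\Gamma$ is closed in $\mathbb Z\times\mathbb Z$ and forward invariant under each field (6), so it contains the limit $(\sigma(\bar u),\sigma(\pi\bar u))$ for every $\bar u$. □

## References

[1] O. Shoval, U. Alon, and E. Sontag. Symmetry invariance for adapting biological systems. arXiv:1012.2782, 2010. Statements and numbering refer to the arXiv version.

[2] O. Shoval, L. Goentoro, Y. Hart, A. Mayo, E.D. Sontag, and U. Alon. Fold-change detection and scalar symmetry of sensory input fields. *Proc. Natl. Acad. Sci. USA*, 107:15995–16000, 2010.

[3] E.D. Sontag. Dynamic response phenotypes and model discrimination in systems and synthetic biology. arXiv:2512.24945.

[4] H.J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory*, 10:263–284, 1977.

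[5] B. Jakubczyk. Existence and uniqueness of realizations of nonlinear systems. *SIAM J. Control Optim.*, 18:455–471, 1980.

[6] K. Beauchard, J. Le Borgne, and F. Marbach. Convergent realizations of Lie subalgebras. arXiv:2607.06490, 2026.

[7] A.J. Krener. On the equivalence of control systems and the linearization of nonlinear systems. *SIAM J. Control*, 11:670–676, 1973.

[8] H.J. Sussmann. An extension of a theorem of Nagano on transitive Lie algebras. *Proc. Amer. Math. Soc.*, 45:349–356, 1974.

[9] A.A. Agrachev and Yu.L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.

[10] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18:398–404, 1966.

[11] F. Mazenc, L. Praly, and W.P. Dayawansa. Global stabilization by output feedback: examples and counterexamples. *Systems Control Lett.*, 23:119–125, 1994.

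[12] D. Angeli and E.D. Sontag. Forward completeness, unboundedness observability, and their Lyapunov characterizations. *Systems Control Lett.*, 38:209–217, 1999.
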